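# A Fixed Schedule Is Enough: Successive Rejects at Finite Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive Rejects (SR) fixes its phase lengths before it sees any data. Khair and Komiyama (2026) showed that, for Gaussian arms, this restriction costs little in the worst-instance error exponent. We prove a counterpart for every instance and for actual error probabilities. Fix an instance $P$ and a target error $\delta\le1/2$, and require error at most $\delta$ on $P$ and on all easier instances. SR with a suitable schedule meets this requirement with $1+o(1)$ times the budget of the best adaptive algorithm. The $o(1)$ term vanishes as the effective number of competing arms grows, uniformly in $\delta$ and in the gaps. The result covers Gaussian, Bernoulli, Poisson and all other log-concave exponential families with means in a compact interval. Both budgets are governed by a sequential test on a single arm, and the schedule is read off from the quantiles of its stopping time. We evaluate the cost of this test, which gives a gap-entropy formula with a sharp leading constant.

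## 1 Introduction

In fixed-budget best-arm identification, a forecaster distributes $T$ noisy measurements among $K$ arms and then names the arm it believes to be best. SR (Audibert et al., 2010) samples the surviving arms equally and drops the empirically worst one at each of $K-1$ predetermined checkpoints. It cannot prolong a close phase, favor a promising arm, or return to a rejected one.

Khair and Komiyama (2026) asked what this rigidity costs. Their optimized schedule, $H_1$-SR, attains at least $11/12$ of the best $H_1$-normalized error exponent for Gaussian arms. That exponent describes the worst instance as $T\to\infty$, and finite budgets can look quite different. In their experiment with 39 equal competitors, $H_1$-SR errs three times as often as original SR. They leave two matters open: optimality beyond Gaussian rewards, and the tradeoff between early and late eliminations.

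We address both through a problem with only one arm. First we turn an arbitrary adaptive algorithm into a test that examines a single arm and decides when to discard it. Then we turn any such test into an SR schedule. Neither step loses anything to first order.

### 1.1 What should a finite-budget guarantee promise?

An experimenter usually plans for a configuration of means and a tolerated error. The design should work whichever arm is best, and it should keep working if the competitors are weaker than planned. With equal gaps, this is the indifference-zone requirement of Bechhofer (1954). We allow arbitrary gaps.

Our benchmark is the smallest budget with which *any* algorithm meets the requirement. The benchmark algorithm and the SR schedule may both depend on the planned configuration and on the error level. Their difference therefore measures the value of adaptive sampling, separately from the price of not knowing the gaps.

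### 1.2 Contributions

- **A lower bound for every adaptive algorithm.** The required budget is at least $(1-o(1))W$, where $W$ is the value of a one-arm testing problem (Theorem 1).
- **A matching fixed schedule.** SR needs at most $(1+o(1))W$ (Theorem 4). For $\delta\le1/3$, it is within a constant factor of the optimum however few the competitors are (Corollary 5). One schedule can also match an adaptive algorithm for all larger values of the best mean at once (Theorem 6).
- **An explicit budget.** Up to a lower-order term, $W=H[\log(1/\delta)+(1-\delta)\mathrm{Ent}]$. Here $H$ is the sum of inverse KL divergences to the best arm and $\mathrm{Ent}$ is the gap entropy (Theorem 7).
- **Limits of fixed schedules.** Original SR and $H_1$-SR can lose a factor $\log K$ at every error level. At the boundary of the Bernoulli family, every fixed schedule can lose this factor as $\delta\to0$ (Propositions 8 and 9).

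### 1.3 Related work

**Elimination with fixed schedules.** Karnin et al. (2013) and Shahrampour et al. (2017) analyze other predetermined schedules, and Wang et al. (2023) make the phase lengths adaptive. Gupta and Miescke (1984) proved that keeping the empirically best arms is optimal once the numbers of survivors are fixed. We use their theorem as a tool. It does not compare different schedules or cover general sampling rules.

**Error exponents.** Carpentier and Locatelli (2016) showed that unknown gaps cost a factor of order $\log K$. Komiyama et al. (2022, 2025) developed the minimax theory on which Khair and Komiyama (2026) build. These results either leave constant factors open or take $T\to\infty$ first.

**Moderate error levels.** Chen and Li (2016) introduced gap entropy for the fixed-confidence problem, and Chen et al. (2017) proved a lower bound over sub-instances. Aronow et al. (2026) and Yao et al. (2026) recently determined the Gaussian instance complexity up to constant factors. Yao et al. also give an instance-tuned procedure whose cost is deterministically of order $H[\log(1/\delta)+\mathrm{Ent}]$. For fixed budgets, we obtain the leading constant, cover other reward families, and attain the bound with plain SR. Hassidim et al. (2020) obtain a sharp constant for worst-case $\varepsilon$-good selection, with a converse restricted to a class of elimination algorithms.

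**One-arm tests.** Our tests are tests of power one in the sense of Robbins (1970). Arm-by-arm boundary crossing also appears in sparse recovery (Malloy and Nowak, 2014) and in the analysis of greedy selection (Li et al., 2023). Placing one real arm among simulated arms is a familiar lower-bound device (Chen and Li, 2015). Our addition is a random choice of the simulated arms that makes this reduction lossless to first order for all gaps at once.

## 2 From any adaptive algorithm to a fixed schedule

### 2.1 Model and budget criterion

Rewards are independent and come from a known family with densities $f(x)e^{\theta x-\psi(\theta)}$ on $\mathbb R$ or $\mathbb Z$. We assume that $f$ is log-concave and supported on an interval. Examples are the Gaussian family with fixed variance and the Bernoulli, Poisson, geometric and exponential distributions.

We index the family by its mean and write $d(x,y)$ for the KL divergence. All means lie in a compact interval $M$ in the interior of the mean range. Thus, on $M$,
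$$c(x-y)^2\le d(x,y)\le C(x-y)^2,\qquad |\partial_xd(x,y)|\le C|x-y|.\tag{1}$$
Throughout, $c$ and $C$ are positive constants that depend only on the family and on $M$. They may change from line to line.

Put $k=K-1$. An instance is $P=(P_0,P_1,\dots,P_k)$ with $P_0>P_1\ge\dots\ge P_k$. For $0<\delta\le1/2$, define
$$\Delta_j=P_0-P_j,\quad d_j=d(P_j,P_0),\quad H=\sum_{j=1}^k\frac1{d_j},\quad \kappa=Hd_1,\quad L=\log\frac1\delta .$$
For Gaussian arms, $H=2\sigma^2H_1$, where $H_1=\sum_j\Delta_j^{-2}$. We call $\kappa\in[1,k]$ the *effective number of competitors*. It is large exactly when no single arm accounts for much of $H$.

Let $\mathcal C(P)$ consist of all relabelings of vectors $P'\in M^K$ with $P'_0\ge P_0$ and $P'_j\le P_j$ for $j\ge1$. An algorithm with budget $T$ may be adaptive and randomized, and takes at most $T$ samples whatever it observes. Write $\mathrm{PoE}_{\mathcal A}$ for its probability of error, and set
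$$\overline{\mathrm{PoE}}_{\mathcal A}(P)=\sup_{P'\in\mathcal C(P)}\mathrm{PoE}_{\mathcal A}(P').$$
The benchmark $T^\star=T^\star(P,\delta)$ is the smallest budget of an algorithm with $\overline{\mathrm{PoE}}_{\mathcal A}(P)\le\delta$.

### 2.2 A one-arm bound for every adaptive algorithm

A *test* is a randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ for the rewards of one arm. Stopping means discarding the arm. Let $\alpha_\mu(\tau)$ be the probability that $\tau<\infty$ when the mean is $\mu$. Write $\mathbb P_j$ and $\mathbb E_j$ when the mean is $P_j$. Define
$$w(\tau)=\sum_{j=1}^k\mathbb E_j\tau,\qquad W=W(P,\delta)=\inf\{w(\tau):\alpha_{P_0}(\tau)\le\delta\}.\tag{2}$$
Thus $W$ is the least expected cost of discarding all competitors with one common test that rarely discards the best arm.

**Theorem 1 (Budget lower bound).** *For every $P$ and every $\delta\le1/2$,*
$$T^\star\ge(1-C\kappa^{-1/4})\,W.$$

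Appendix D gives the proof. We run the algorithm on one real arm and $k$ simulated arms. The simulated arms cannot depend on the unknown mean of the real arm, yet the real arm must blend in whichever competitor it is. We arrange this by including a Poisson number of copies of each competitor, conditioned so that the instance is no harder than $P$.

### 2.3 The class of fixed schedules

A *schedule* is a sequence of integers $0\le m_K\le\dots\le m_2$. When $s$ arms remain, SR brings each of them to $m_s$ samples and rejects one with the smallest reward sum. Ties follow a uniformly random priority order. The budget is
$$|m|=2m_2+\sum_{s=3}^Km_s .$$
This is the class of Khair and Komiyama (2026), except that we randomize the order and allow $m_s=0$. Let $T^{\rm SR}=T^{\rm SR}(P,\delta)$ be the smallest $|m|$ with $\overline{\mathrm{PoE}}_m(P)\le\delta$.

### 2.4 How the schedule controls the error

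Two exact comparisons replace the usual union bound over phases. Both are proved in Appendix B.

**Lemma 2 (Ranking is optimal; Gupta and Miescke, 1984).** *Assign fixed means, one of them strictly largest, to a set of arms uniformly at random. Fix times $n_0\le\dots\le n_p$ and sizes $a_1,\dots,a_p$. An observer picks sets $A_0\supseteq\dots\supseteq A_p$ with $|A_l|\le a_l$ for $l\ge1$. The set $A_l$ may depend on independent randomness and on the first $n_l$ rewards of all arms.*

*Given the information at time $n_0$, the probability that $A_p$ contains the best arm is maximized by always retaining as many arms as allowed, in decreasing order of reward sum, with ties broken by label.*

**Lemma 3 (The planned instance is hardest).** *Every schedule satisfies $\overline{\mathrm{PoE}}_m(P)=\mathrm{PoE}_m(P)$.*

For two-stage procedures, results of this kind go back to Gupta and Miescke (1982).

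### 2.5 The resulting schedule and its guarantee

Take a nearly optimal test in (2) and imagine applying it to every arm. The expected number of competitors that receive an $n$th sample is $\sum_j\mathbb P_j(\tau\ge n)$. We choose the schedule that keeps about this many arms:
$$m_s\approx\max\Big\{n:\sum_{j=1}^k\mathbb P_j(\tau\ge n)\ge s-1\Big\}.\tag{3}$$
The checkpoints are thus the quantiles of the time needed to discard a random competitor. SR never runs the test. By Lemma 2, its error exceeds that of the test by at most the probability that the test's survivors overflow the schedule.

Appendix C pads (3) so that overflow is much less likely than $\delta$, even when $\delta$ is far below $e^{-K}$. The exact schedule is given in (8).

**Theorem 4 (Budget upper bound).** *For every $P$ and every $\delta\le1/2$,*
$$T^{\rm SR}\le(1+C\kappa^{-1/7})\,W.$$

### 2.6 Comparison with all algorithms

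**Corollary 5 (Leading constant and uniform factor).** *For every $P$ and every $\delta\le1/2$,*
$$(1-C\kappa^{-1/4})\,W\le T^\star\le T^{\rm SR}\le(1+C\kappa^{-1/7})\,W.$$
*Hence $T^{\rm SR}/T^\star\to1$ as $\kappa\to\infty$, uniformly in $P$ and $\delta$. If $\delta\le1/3$, then $T^{\rm SR}\le CT^\star$ for all $K$ and $P$.*

An adaptive algorithm might still have an advantage when the best arm is better than planned. The next result shows that a schedule can reproduce this as well. Let $P^\mu$ be $P$ with its best mean replaced by $\mu$.

**Theorem 6 (One schedule for the whole error curve).** *For every $P$ and every algorithm $\mathcal A$ with budget $T$, there is a schedule $m$ with $|m|\le T+C\kappa^{-1/7}(T+H)$ and*
$$\overline{\mathrm{PoE}}_m(P^\mu)\le\overline{\mathrm{PoE}}_{\mathcal A}(P^\mu)+\kappa^{-1/7}\qquad\text{for all }\mu\in M,\ \mu\ge P_0.$$

Both statements are proved in Appendix F.

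## 3 The optimal schedule versus harmonic schedules

### 3.1 Sharp evaluation of the budget

For $b\in\mathbb Z$, let $G_b=\{j:2^b\le1/d_j<2^{b+1}\}$. Summing over nonempty groups, define
$$\pi_b=\frac1H\sum_{j\in G_b}\frac1{d_j},\qquad \mathrm{Ent}=\sum_b\pi_b\log\frac1{\pi_b},\qquad \Lambda=L+(1-\delta)\,\mathrm{Ent}.$$

**Theorem 7 (Value of the one-arm problem).** *For every $P$ and every $\delta\le1/2$,*
$$|W/H-\Lambda|\le C\log(2+\Lambda).$$
*For Gaussian arms with all gaps equal to $\Delta$, we have $HL\le W\le H(L+C\Delta)$.*

Consequently, whenever $\kappa\to\infty$ and $\Lambda\to\infty$, at any relative speeds,
$$T^\star\sim T^{\rm SR}\sim H\Big[\log\frac1\delta+(1-\delta)\,\mathrm{Ent}\Big].$$
The factor $1-\delta$ arises because a fraction of almost $\delta$ of the arms can be dropped unseen. When $\Lambda$ stays bounded, Corollary 5 still identifies both budgets with $W$ as $\kappa\to\infty$.

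Two Gaussian examples follow, with $K\to\infty$ and all means in $M$.

| Gaps | Asymptotic value of $T^\star$ and $T^{\rm SR}$ |
|---|---|
| $\Delta_j=\Delta$, with $\Delta/L\to0$ | $2\sigma^2\Delta^{-2}K\log(1/\delta)$ |
| $\Delta_j=\sqrt j\,\Delta$ | $2\sigma^2\Delta^{-2}\log K\,[\log(1/\delta)+(1-\delta)\log\log K]$ |

### 3.2 Intuition on early and late eliminations

Original SR and $H_1$-SR both have $m_s\le1+CT/(s\log K)$. This harmonic shape reserves samples for every scale of gaps.

**Proposition 8 (Cost of a harmonic schedule).** *Let $K\ge8$, and let all gaps equal some $\Delta\le c$. For every $\delta\le1/2$, original SR and $H_1$-SR need a budget of at least $c\,T^{\rm SR}\log K$ to reach error $\delta$.*

For equal Gaussian gaps, the test behind Theorem 7 stops when a random walk with drift $d_1$ first exceeds $L$. As $\Delta\to0$, the scaled time $\tau d_1/L$ converges to an inverse Gaussian law with mean $1$ and variance $2/L$. At moderate error levels, schedule (3) therefore spreads its eliminations widely. As $\delta$ decreases, most eliminations gather around one sample count, and a few arms continue to a playoff. The right balance between early and late eliminations depends on the error level as well as on the gaps.

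### 3.3 Where fixed schedules fail

The restriction on $M$ cannot be removed.

**Proposition 9 (A boundary instance).** *For Bernoulli arms with $M=[0,1]$ and $P=(1,\frac12,\dots,\frac12)$,*
$$\liminf_{\delta\to0}\frac{T^{\rm SR}}{T^\star}\ge1+\sum_{j=1}^{K-1}\frac1j .$$

## 4 Conclusion and limitations

When many arms contribute to the difficulty, adaptive phase lengths, unequal sampling and revisiting rejected arms give no first-order advantage over SR. This holds for every planned instance and every error level in the model above.

The schedule depends on the planned instance, as the benchmark does. The lower bounds for unknown gaps in Section 1.3 show that some such dependence is unavoidable. The powers $1/4$ and $1/7$ are not optimized, and we make no numerical claim for small $\kappa$. Log-concavity enters only through Lemma 2, and we do not know whether the conclusions require it.

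## A Facts about one-arm tests

Each arm has an infinite stream of potential rewards. The family is stochastically increasing, so streams with ordered means can be coupled to be ordered pointwise.

In the appendices, $0<\eta\le1/6$ is a parameter, and
$$\gamma=\eta\delta/7,\qquad \lambda=\log(1/\gamma)\le CL\log(1/\eta).$$

**Lemma 10.**

*(a) If $j\ge1$, $\mathbb E_j\tau<\infty$ and $\phi\ge1$ is bounded, then*
$$d_j\mathbb E_j\tau\ge\mathbb E_j\log\phi(\tau)-\log\mathbb E_0[\phi(\tau);\tau<\infty].$$
*In particular, $\alpha_{P_0}(\tau)\le\delta$ implies $\mathbb E_j\tau\ge L/d_j$. Hence $W\ge HL=\kappa L/d_1$.*

*(b) For $i\ge1$ and $0<a<1$, there is a test $\zeta_{i,a}$ such that $\alpha_\mu(\zeta_{i,a})\le a$ for all $\mu\ge P_0$, and $\mathbb E_j\zeta_{i,a}\le(\log(1/a)+C)/d_i$ for all $j\ge i$.*

*(c) $W(P,(1-\eta)\delta)\le(1+6\eta)\,W(P,(1+\eta)\delta)$.*

*Proof.* (a) Let $U_n$ be the log-likelihood ratio of $P_j$ to $P_0$ after $n$ rewards. A change of measure gives
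$$\mathbb E_0[\phi(\tau);\tau<\infty]=\mathbb E_j[\phi(\tau)e^{-U_\tau}].$$
Apply Jensen's inequality and Wald's identity $\mathbb E_jU_\tau=d_j\mathbb E_j\tau$. The special case is $\phi=1$.

(b) Stop when the log-likelihood ratio of $P_i$ to $P_0$ exceeds $\log(1/a)$. Ville's inequality gives $\alpha_{P_0}\le a$. Under $P_i$, an increment $Z$ has mean $d_i$, and $\mathbb E_iZ^2\le Cd_i$ by compactness of $M$. Lorden's (1970) inequality bounds the expected overshoot by $\mathbb E_iZ^2/\mathbb E_iZ\le C$. Wald's identity now gives the claim for $j=i$. The increment decreases in the reward, so monotone coupling extends the two bounds to $\mu\ge P_0$ and $j\ge i$.

(c) Take a test with $\alpha_{P_0}\le a:=(1+\eta)\delta\le7/12$. When it stops, with probability $6\eta$ continue with one independent repetition on fresh rewards. The cost is multiplied by $1+6\eta$. The stopping probability under $P_0$ becomes at most
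$$a\bigl(1-6\eta(1-a)\bigr)\le(1+\eta)(1-2\eta)\delta\le(1-\eta)\delta.\qquad\square$$

## B Exact comparisons for a fixed schedule

*Proof of Lemma 2.* We include the argument for completeness. It is the transposition method of Hollander et al. (1977), as used by Gupta and Miescke (1984).

After tilting, we may assume that $f$ is a probability density. Use the reference law under which all rewards have density $f$. Let $x$ be the vector of reward sums at time $n_p$. For an assignment $\omega$ of the parameters to the arms, the likelihood ratio is $\exp(\sum_u\theta_{\omega(u)}x_u)$ times a constant that does not depend on $\omega$. Let $\theta_0$ be the largest parameter. The observer therefore maximizes the reference expectation of $V_p(A_p,x)$, where
$$V_p(A,x)=\sum_{\omega:\ \omega^{-1}(0)\in A}\exp\Big(\sum_u\theta_{\omega(u)}x_u\Big).$$
The optimal values satisfy
$$V_{l-1}(A,x)=\mathbb E\max_{A'\subseteq A,\ |A'|\le a_l}V_l(A',x+\xi).\tag{4}$$
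Here $\xi=0$ if $n_l=n_{l-1}$. Otherwise its coordinates are independent with a common density $g$, which is log-concave because it is a convolution power of $f$.

We claim that every $V_l$ is increasing in $A$, is invariant under simultaneous relabeling of $A$ and $x$, and satisfies
$$V_l(B\cup\{i\},x)\ge V_l(B\cup\{j\},x)\quad\text{if }x_i\ge x_j\text{ and }i,j\notin B.\tag{5}$$
The first two properties are immediate by induction. For $l=p$, inequality (5) follows by pairing assignments that differ by the transposition of $i$ and $j$, since $(\theta_0-\theta)(x_i-x_j)\ge0$ for every other parameter $\theta$.

The maximum in (4) preserves (5): in a maximizing subset that contains $j$, replace $j$ by $i$. Let $D(y)$ be the maximum for $B\cup\{i\}$ minus the maximum for $B\cup\{j\}$, evaluated at $y$. Then $D$ changes sign when $y_i$ and $y_j$ are exchanged, and $D\ge0$ on $\{y_i>y_j\}$. Hence
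$$\mathbb ED(x+\xi)=\int_{y_i>y_j}D(y)\big[g(y_i-x_i)g(y_j-x_j)-g(y_j-x_i)g(y_i-x_j)\big]\prod_{u\ne i,j}g(y_u-x_u)\,dy,$$
with a sum in the discrete case. The bracket is nonnegative by log-concavity. This proves the claim, and the claim shows that the stated rule attains every maximum in (4). $\square$

*Proof of Lemma 3.* A random priority order is equivalent to random labels with a fixed order, so relabeling does not change the error. If SR succeeds, it still succeeds after the rewards of the best arm are raised, because the same arms are rejected. It remains to lower one competitor $j$ at a time.

Couple a low and a high stream for arm $j$, and condition on both streams and on the label of $j$. The other means are still assigned uniformly to the other labels. Run SR once with each stream. The two runs make the same rejections until the low run rejects $j$. If this never happens, both runs fail.

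Otherwise, condition on the rewards up to that checkpoint, and let $A$ be the set of survivors in the low run. From then on, the low run applies the optimal rule of Lemma 2 to $A$, with deterministic times and sizes. The survivors other than $j$ in the high run form nested subsets of $A$ that obey the same size limits. By Lemma 2, applied to the arms other than $j$, the high run is no more likely to succeed. $\square$

## C From a test to a schedule

**Lemma 11.** *Let $R=\lceil L\eta^{-3}\rceil$. For every test with $w(\tau)<\infty$, there is a schedule $m$ such that*
$$\overline{\mathrm{PoE}}_m(P^\mu)\le\alpha_\mu(\tau)+\eta\delta\quad\text{for all }\mu\in M,\ \mu\ge P_0,$$
*and*
$$|m|\le(1+C\eta)\Big(\sum_{j\le R}\frac L{d_j}+\sum_{j>R}\mathbb E_j\tau\Big)+C\Big(\eta+\frac{\log(e\kappa)}{\eta^5\kappa}\Big)HL.\tag{6}$$
*Indices $j$ range over $1,\dots,k$.*

*Proof.* A *cut* $(n,x)$ discards, at time $n$, any arm whose first $n$ rewards have mean at most $x$. Consider the screening rule that applies an independent copy of $\tau$ and all the cuts below to every arm. An arm is discarded as soon as any of them discards it.

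We use the Chernoff bound: a mean of $n$ rewards with expectation $y$ lies at or beyond $x$ with probability at most $e^{-nd(x,y)}$. Every bound below for the best arm holds for all $\mu\ge P_0$ by monotone coupling.

**Two wide cuts.** For $i\in\{1,R+1\}$, use the cut with threshold $x=(P_0+P_i)/2$ at time
$$u_i=\Big\lceil\frac{\lambda+\log(Hd_i)}{c_0d_i}\Big\rceil .$$
If $R\ge k$, omit the second cut and set $u_{R+1}=0$. By (1), we can choose the constant $c_0$ so that $d(x,P_0)\ge c_0d_i$ and $d(x,P_j)\ge c_0d_j$ for $j\ge i$.

Put $a=\lambda+\log(Hd_i)$. Since $Hd_i\ge i$, we have $a\ge\lambda\ge1$. The cut discards the best arm with probability at most $\gamma$. It misses some competitor $j\ge i$ with probability at most
$$\sum_{j\ge i}e^{-ad_j/d_i}\le e^{-a}\sum_{j\ge i}\frac{d_i}{d_j}\le\gamma .$$

**Narrow cuts for the first $R$ competitors.** For $j\le R$, put $x_j=P_j+\eta\Delta_j$. By (1), for some constant $c_1\le1$,
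$$d(x_j,P_j)\ge c_1\eta^2d(x_j,P_0),\qquad d_j\le(1+C\eta)\,d(x_j,P_0).$$
Use the cuts $(t_j,x_j)$, where
$$t_j=\Big\lceil\frac{\ell}{d(x_j,P_0)}\Big\rceil,\qquad \ell=\lambda+\frac{\log R}{c_1\eta^2}.$$
Together they discard the best arm with probability at most $Re^{-\ell}\le\gamma$.

Call competitor $j\le R$ *late* if its first $t_j$ rewards have mean above $x_j$. These events are independent, and each has probability at most $e^{-c_1\eta^2\ell}=e^{-c_1\eta^2\lambda}/R$. Let $r=\lceil1/(c_1\eta^2)\rceil$. A union bound over sets of size $r$ shows that $r$ or more competitors are late with probability at most $e^{-c_1\eta^2\lambda r}\le\gamma$.

**The remaining competitors.** Let $\tau_j$ be the copy of the test on competitor $j$. Put $Z_n=\#\{j>R:\tau_j\ge n\}$ and $z_n=\mathbb EZ_n$. Both are nonincreasing, and $z_n\to0$. For each integer $h\ge1$, let $n_h$ be the first $n\ge1$ with $z_n\le h$. Since $Z_{n_h}$ is a sum of independent indicators,
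$$\mathbb P\big(Z_{n_h}\ge(1+2\eta)h+3\lambda/\eta\big)\le e^{(e^\eta-1)h-\eta(1+2\eta)h-3\lambda}\le\gamma^3e^{-\eta^2h}.$$
These bounds sum to at most $\gamma^3/\eta^2\le\gamma$. For any $n$, the choice $h=\lfloor z_n\rfloor+1$ gives $n\ge n_h$. Thus, with probability at least $1-\gamma$,
$$Z_n\le(1+2\eta)z_n+4\lambda/\eta\quad\text{for all }n\ge1.$$

**The schedule and its error.** Define the nonincreasing sequence
$$v_n=1+r+\#\{j\le R:t_j\ge n\}+\mathbf 1\{n\le u_{R+1}\}\big[(1+2\eta)z_n+4\lambda/\eta\big],\tag{7}$$
and set
$$m_s=\#\{n:1\le n\le u_1,\ v_n\ge s\},\qquad 2\le s\le K.\tag{8}$$

Outside an event of probability $\alpha_\mu(\tau)+7\gamma$, the screening rule has three properties:

1. It never discards the best arm.
2. It discards every competitor by time $u_1$.
3. For every $n$, at most $v_n$ arms remain after time $n-1$.

In that case at most $s-1$ arms remain after time $m_s$, because either $m_s=u_1$ or $v_{m_s+1}<s$.

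Now consider the observer who, at each checkpoint $m_s$, retains the survivors of the screening rule. If there are ever more than $s-1$ of them, the observer retains nothing from then on. This observer ends with the best arm with probability at least $1-\alpha_\mu(\tau)-7\gamma$. By Lemma 2, SR does at least as well. Lemma 3 extends the bound to $\mathcal C(P^\mu)$.

**The budget.** Each $n\le u_1$ contributes at most $v_n$ to $|m|$. Therefore
$$|m|\le(1+r)u_1+\sum_{j\le R}t_j+(1+2\eta)\sum_{j>R}\mathbb E_j\tau+\frac{4\lambda}\eta u_{R+1}.$$
Ceilings are absorbed below by the bound $1\le C/d_j$. Since $1/d_1=H/\kappa$, the first term is at most $C\eta^{-3}HL\log(e\kappa)/\kappa$.

For the second term, we have $t_j\le[(1+C\eta)L+C\eta^{-2}\log R]/d_j$. Also $\sum_{j\le R}1/d_j\le H\min\{1,R/\kappa\}$ and $R\le2L\eta^{-3}$. Hence
$$\frac{\log R}{\eta^2}\sum_{j\le R}\frac1{d_j}\le\frac{2HL}{\eta^5}\,\frac{\log R}{\max\{R,\kappa\}}\le\frac{2HL\log(e\kappa)}{\eta^5\kappa}.$$

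For the last term, suppose $R<k$. Then $Hd_{R+1}\ge R$, and $(\lambda+\log x)/x$ decreases for $x\ge1$. So $u_{R+1}\le C(\lambda+\log R)H/R$. Both $\lambda$ and $\log R$ are at most $CL\log(1/\eta)$. The last term is therefore at most $C\eta^2\log^2(1/\eta)HL\le C\eta HL$. This proves (6). $\square$

*Proof of Theorem 4.* By Lemma 10(c), there is a test with $\alpha_{P_0}(\tau)\le(1-\eta)\delta$ and $w(\tau)\le(1+7\eta)W$. The schedule from Lemma 11 then has error at most $\delta$. By Lemma 10(a), $L/d_j\le\mathbb E_j\tau$ and $HL\le W$. Thus
$$|m|\le\Big(1+C\eta+C\frac{\log(e\kappa)}{\eta^5\kappa}\Big)W.$$
Take $\eta=\kappa^{-1/7}/6$. $\square$

## D From an adaptive algorithm to a test

**Lemma 12.** *For every algorithm $\mathcal A$ with budget $T$, there is a test $\tau$ such that*
$$\alpha_\mu(\tau)\le\overline{\mathrm{PoE}}_{\mathcal A}(P^\mu)+\eta\delta\quad\text{for all }\mu\in M,\ \mu\ge P_0,$$
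*and*
$$w(\tau)\le\frac T{1-\eta}+\frac{CL}{\eta^3d_1}.$$

*Proof.* Let
$$\mathcal Y=\{y\in\mathbb Z_{\ge0}^k:\ y_1+\dots+y_i\le i\text{ for all }i\le k\},$$
and write $|y|=\sum_jy_j$. Let $Y_1,\dots,Y_k$ be independent Poisson variables with mean $1-\eta$. Let $\rho$ be the law of $Y$ given $Y\in\mathcal Y$. With $e_j$ the $j$th unit vector, the Poisson formula gives
$$(1-\eta)\rho(y-e_j)=y_j\rho(y)\qquad(y\in\mathcal Y,\ y_j\ge1).\tag{9}$$

**The test.** Draw $y\sim\rho$. Form a $K$-armed bandit from the real arm, $y_j$ simulated arms of *type* $j$ with mean $P_j$ for each $j$, and $k-|y|$ simulated *fillers* with mean $P_k$. Label the arms uniformly at random and run $\mathcal A$. Let $N$ be the number of pulls of the real arm.

Put $\tau'=N$ if the real arm is not recommended. Otherwise put $\tau'=N+\zeta'$, where $\zeta'$ applies the test $\zeta_{1,\gamma}$ of Lemma 10(b) to the subsequent rewards. Finally let $\tau=\min\{\tau',\zeta\}$, where $\zeta$ applies $\zeta_{1,\gamma}$ from the first reward. These are randomized stopping times, because the simulated data and the first $n$ real rewards determine whether $\mathcal A$ asks for another real reward.

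**Its stopping probability.** Suppose the real arm has mean $\mu\ge P_0$. Since $y\in\mathcal Y$, fewer than $i$ simulated arms have type below $i$. The $i$th largest simulated mean is therefore at most $P_i$, and the bandit belongs to $\mathcal C(P^\mu)$. It follows that $\alpha_\mu(\tau)\le\overline{\mathrm{PoE}}_{\mathcal A}(P^\mu)+2\gamma$.

**Its cost.** For $y\in\mathcal Y$, let $B(y)$ be the randomly labeled bandit with $y_j$ arms of type $j$ and $K-|y|$ fillers. It need not have a unique best arm, since we use only the budget of $\mathcal A$ on it. For a given arm of type $j$ in $B(y)$, let $n_j(y)$ be its expected number of pulls and $p_j(y)$ its probability of being recommended. Arms of the same type are exchangeable, so
$$\sum_jy_jn_j(y)\le T,\qquad\sum_jy_jp_j(y)\le1.\tag{10}$$

Put $t=(\lambda+C)/d_1$, which bounds $\mathbb E_j\zeta$ for all $j\ge1$. Suppose the real arm has mean $P_j$. If $y+e_j\in\mathcal Y$, the bandit we formed is $B(y+e_j)$, and
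$$\mathbb E_j[\tau\mid y]\le n_j(y+e_j)+t\,p_j(y+e_j).$$
Otherwise we use $\mathbb E_j[\tau\mid y]\le t$. Sum over $j$ and $y$, substitute $y$ for $y+e_j$ in the first case, and apply (9) and (10). This gives
$$w(\tau)\le\frac{T+t}{1-\eta}+t\sum_{j=1}^k\rho\{y:y+e_j\notin\mathcal Y\}.\tag{11}$$

It remains to bound the last sum. Let $S_i=Y_1+\dots+Y_i$. Since $(1-\eta)(e^\eta-1)\le\eta$, the process $e^{\eta(S_i-i)}$ is a supermartingale. Ville's inequality gives $\mathbb P(Y\in\mathcal Y)\ge1-e^{-\eta}\ge\eta/2$. The Poisson Chernoff bound gives $\mathbb P(S_i\ge i)\le e^{-i\eta^2/2}$.

For $y\in\mathcal Y$, the event $y+e_j\notin\mathcal Y$ requires $y_1+\dots+y_i=i$ for some $i\ge j$. Hence
$$\sum_j\rho\{y:y+e_j\notin\mathcal Y\}\le\sum_{j\ge1}\min\{1,8\eta^{-3}e^{-j\eta^2/2}\}\le C\eta^{-2}\log(1/\eta).$$
Insert this into (11), and use $t\le CL\log(1/\eta)/d_1$ and $\log^2(1/\eta)\le C/\eta$. $\square$

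*Proof of Theorem 1.* Apply Lemma 12 to an algorithm that attains $T^\star$. Together with Lemma 10(c), this gives
$$W\le(1+6\eta)\,W(P,(1+\eta)\delta)\le(1+C\eta)T^\star+\frac{CL}{\eta^3d_1}.\tag{12}$$
By Lemma 10(a), $L/d_1\le W/\kappa$. Take $\eta=\kappa^{-1/4}/6$ and rearrange. $\square$

## E The value of the one-arm problem

*Proof of Theorem 7.* Put $N=\lceil2+\Lambda\rceil$, so that $L+\mathrm{Ent}\le2N$.

**Upper bound.** Split each interval $[2^b,2^{b+1})$ into $N$ equal cells, and place competitor $j$ in the cell containing $1/d_j$. Represent each occupied cell by its smallest index $i$. Every $j$ in that cell satisfies $j\ge i$ and $1/d_i\le(1+1/N)/d_j$.

With probability $\delta(1-1/N)$, stop at time zero. Otherwise run the tests $\zeta_{i,\delta\pi_b/N^2}$ of all representatives on the same rewards, and stop when the first of them stops. Under $P_0$, these tests contribute a stopping probability of at most $\delta/N$, so the combined test is feasible in (2). Lemma 10(b) gives
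$$\frac WH\le\Big(1-\delta+\frac\delta N\Big)\Big(1+\frac1N\Big)(L+\mathrm{Ent}+2\log N+C)\le\Lambda+C\log N .$$

**Lower bound.** Take any feasible test with $w=w(\tau)\le2W$. By the upper bound, $w/H\le CN$. Let $g(x)=\min\{x,1/x\}$, with $g(0)=0$. For each nonempty group, put
$$\phi_b(n)=1+g(n2^{-b})/\pi_b .$$
Summing two geometric series gives $\sum_b\pi_b\phi_b(n)\le5$. Jensen's inequality then yields
$$\sum_b\pi_b\log\mathbb E_0[\phi_b(\tau);\tau<\infty]\le\log(5\delta).\tag{13}$$

Fix $j\in G_b$ and write $X=\tau2^{-b}\le2d_j\tau$. On $\{X\ge N^{-2}\}$ we have $g(X)\ge N^{-2}/(1+X)$. Since also $\phi_b\ge1$,
$$\log\phi_b(\tau)\ge\mathbf 1\{X\ge N^{-2}\}\log\frac1{\pi_b}-2\log N-\log(1+2d_j\tau).$$
The event $\{X<N^{-2}\}$ depends on at most $2^b/N^2$ rewards, and $2^bd_j\le1$. Its probability under $P_0$ is at most $\delta$. By Pinsker's inequality, its probability under $P_j$ is at most $\delta+1/N$.

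Apply Lemma 10(a) with $\phi_b$ and average over $j$ with weights $1/(Hd_j)$. Using (13), and Jensen's inequality for the last term above, we obtain
$$\frac wH\ge L-\log5+\Big(1-\delta-\frac1N\Big)\mathrm{Ent}-2\log N-\log\Big(1+\frac{2w}H\Big)\ge\Lambda-C\log N .$$
Let $w$ decrease to $W$.

**Equal Gaussian gaps.** The lower bound is Lemma 10(a). For the upper bound, use $\zeta_{1,\delta}$, whose increments $Z$ have law $N(d_1,2d_1)$ under $P_1$. A Gaussian law has decreasing mean residual life. The expected overshoot is therefore at most
$$\sup_{u\ge0}\mathbb E[Z-u\mid Z>u]=\mathbb E[Z\mid Z>0]\le d_1+\sqrt{2d_1}\le C\Delta .$$
Wald's identity completes the proof. $\square$

## F Uniform factors and the error curve

Write $\mathrm{kl}$ for the Bernoulli divergence.

*Proof of Corollary 5.* The displayed inequalities are Theorems 1 and 4. For the uniform factor, Theorem 4 and (12) with $\eta=1/6$ give $T^{\rm SR}\le C(T^\star+L/d_1)$.

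Compare $P$ with the instance in which arms $0$ and $1$ are exchanged. By (1), each pull contributes at most $Cd_1$ to the divergence between the two experiments. Arm $0$ is recommended with probability at least $1-\delta$ in the first and at most $\delta$ in the second. For $\delta\le1/3$, data processing gives $Cd_1T^\star\ge\mathrm{kl}(1-\delta,\delta)\ge cL$. Hence $L/d_1\le CT^\star$. $\square$

*Proof of Theorem 6.* Set $\delta=1/2$ and $\eta=\kappa^{-1/7}/6$. Apply Lemma 12 and then Lemma 11. For every $\mu\ge P_0$, the error increases by at most $2\eta\delta\le\kappa^{-1/7}$.

Both $L/(\eta^3d_1)$ and $\sum_{j\le R}L/d_j$ are at most $C\eta^{-3}H/\kappa\le C\eta H$. The last term of (6) is also at most $C\eta H$. Thus $|m|\le(1+C\eta)T+C\eta H$. $\square$

## G Lower bounds for schedules

*Proof of Proposition 8.* Let $s=\lfloor K/4\rfloor+1$. If all arms have mean $P_1$, a given arm is among the first $K-s+1$ rejected with probability $(K-s+1)/K\ge3/4$. If its mean is raised to $P_0$, this probability must be at most $\delta$. The event involves at most $m_s$ rewards of that arm, so
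$$m_sd_1\ge\mathrm{kl}(3/4,\delta)\ge cL.$$
For both schedules, $m_s\le1+CT/(K\log K)$. For sufficiently small $\Delta$, it follows that $T\ge cHL\log K$. Theorem 4 and Lemma 10(b) give $T^{\rm SR}\le CHL$. $\square$

*Proof of Proposition 9.* Consider the algorithm that pulls an arm until it returns zero, then moves to the next arm, and finally recommends the current arm. On $\mathcal C(P)$, it errs only if all $T$ pulls go to competitors and produce at most $K-2$ zeros. This has probability at most $(T+1)^K2^{-T}$. Hence $T^\star\le(1+o(1))\log_2(1/\delta)$ as $\delta\to0$.

Now fix a schedule and an index $s$. With probability $2^{-(s-1)m_s}$, the first $m_s$ rewards of competitors $1,\dots,s-1$ all equal one. On this event, these arms and the best arm are exchangeable through the checkpoint with $s$ arms, and at most $s-1$ of them survive it. The error is therefore at least $2^{-(s-1)m_s}/s$. Error at most $\delta$ forces
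$$m_s\ge\frac{\log_2(1/(K\delta))}{s-1}.$$
Substituting into $|m|=2m_2+\sum_{s\ge3}m_s$ proves the claim. $\square$
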